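# Smoothed Complexity of the Block-wise Alternating Direction Method of Multipliers for Multiple-block Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers (ADMM) of He and Yuan divides the variables of a separable convex program into two groups and updates each group in parallel. Their nonergodic estimate gives a residual $\epsilon$ within $O(\epsilon^{-2})$ iterations. We show that the dependence on $\epsilon$ becomes logarithmic in the sense of smoothed analysis. Take any instance with $d$ primal and dual variables, and add independent $N(0,\sigma^2)$ noise to its linear cost and its right-hand side. Fix a ball of radius $D$, count only the perturbed problems that have a saddle point in it, and use the worst starting point in it. Then the expected number of iterations on the perturbed problem is $O(\Lambda\log(1/\epsilon))$ as $\epsilon\to0$, where $\Lambda=1+d(\Gamma D/\sigma)^2$ and $\Gamma$ is an explicit scale of the method. Outside an event of probability $\delta$, the residual is halved every $O(\Lambda/\delta)$ iterations, from the first iteration on. No smoothness, strong convexity, polyhedrality or error bound is assumed. For fixed algorithmic parameters, large $d$ and $D\ge3\sigma\sqrt d$, two-block examples show that both bounds have the optimal order. The upper bounds extend to the block-wise generalized ADMM and the block-wise strictly contractive Peaceman–Rachford splitting method.

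**Math. classification.** 90C25, 90C06, 65K05, 68Q25.

**Keywords.** Convex programming, Alternating direction method of multipliers, Smoothed analysis, Monotone operator, Linear convergence, Iteration complexity.

## 1. Introduction

We study the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We put $d=n_1+\dots+n_m+l$.

For $m=2$, the ADMM [10] is a standard solver for (1.1). For $m\ge3$, its direct extension may diverge [5]. He and Yuan [13] therefore divide the variables into two groups, $\boldsymbol x=(x_1,\dots,x_{m_1})$ and $\boldsymbol y=(y_1,\dots,y_{m_2})$, with coefficient matrices $\mathcal A=(A_1,\dots,A_{m_1})$ and $\mathcal B=(B_1,\dots,B_{m_2})$. Let $\vartheta$ and $\varphi$ be the objectives of the two groups, including the indicator functions of their constraint sets. Then (1.1) becomes

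$$\min\{\vartheta(\boldsymbol x)+\varphi(\boldsymbol y)\mid\mathcal A\boldsymbol x+\mathcal B\boldsymbol y=b\}.\tag{1.2}$$

Their method, recalled in Section 3, alternates between the groups. Inside each group it works in parallel, with proximal coefficients $\tau_1$ and $\tau_2$. If $\tau_i>m_i-1$ and a saddle point $\boldsymbol w^*$ exists, they prove convergence, an ergodic $O(1/t)$ rate, and the nonergodic estimate

$$\|\boldsymbol w^t-\boldsymbol w^{t+1}\|_H^2\le\frac{\|\boldsymbol w^0-\boldsymbol w^*\|_H^2}{c_0(t+1)}\tag{1.3}$$

for some $c_0>0$; see [13, Theorems 4.5, 4.7 and 4.10]. Here $\boldsymbol w=(\boldsymbol x,\boldsymbol y,\lambda)$, and $H$ is defined in (2.3). Thus $O(\epsilon^{-2})$ iterations give a residual $\epsilon$.

Later work allows smaller proximal terms [12], but the exponent in (1.3) is optimal in the worst case already for the two-block ADMM. Davis and Yin [7] showed this in Hilbert space. Chen, Sun, Yuan, Zhang and Zhao [6] gave examples of fixed dimension that depend on the horizon $t$. Accelerated variants reach $O(\epsilon^{-1})$ by changing the algorithm [21]. Linear convergence is known under error bounds [3, 11] and, for conic programs, under conditions such as strict complementarity [8, 14]. These linear rates involve regularity constants of the individual instance, which can be arbitrarily bad.

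In this paper we ask how frequent the slow instances are. Following the smoothed analysis of Spielman and Teng [19], we start from an arbitrary instance and perturb only its linear data:

$$\min\{\vartheta(\boldsymbol x)+\varphi(\boldsymbol y)-p_x^T\boldsymbol x-p_y^T\boldsymbol y\mid\mathcal A\boldsymbol x+\mathcal B\boldsymbol y=b+p_\lambda\},\qquad p=(p_x,p_y,p_\lambda)\sim N(0,\sigma^2I_d).\tag{1.4}$$

We run the unmodified method on (1.4) with $\tau_i\ge m_i-1$, a range that includes the classical ADMM. On the event that (1.4) has a saddle point in a prescribed ball containing the starting point, we replace $\epsilon^{-2}$ by $\log(1/\epsilon)$ in expectation. The factor in front is linear in $d$ and quadratic in $1/\sigma$, and neither dependence can be lowered in general.

Two lines of earlier work are closest to this result.

- A maximal monotone operator on $\mathbb R^d$ is differentiable almost everywhere in its domain (Mignot [15]). Together with Rockafellar's criterion [17], this gives eventual linear convergence of the proximal point algorithm for almost every solvable linear perturbation. It bounds neither the rate nor the time at which the linear phase begins.
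- Bounds that are polynomial in the dimension and logarithmic in $1/\epsilon$ are known for particular polyhedral problems with random matrices. Anagnostides and Sandholm [2] treat gradient methods for perturbed matrix games, and Xiong [23] treats a restarted primal-dual method for random linear programs.

To our knowledge, no such bound has been obtained for the ADMM on general convex programs.

Section 2 collects preliminaries. Section 3 states the algorithm and the main theorem, which is proved in Section 4. Sections 5 and 6 treat the two other schemes of [13], and Section 7 concludes. The appendix contains the lower bound.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\|v\|_P^2=v^TPv$ for $P\succeq0$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. A monotone inclusion characterization

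Define

$$\mathcal T(\boldsymbol w)=\begin{pmatrix}\partial\vartheta(\boldsymbol x)-\mathcal A^T\lambda\\ \partial\varphi(\boldsymbol y)-\mathcal B^T\lambda\\ \mathcal A\boldsymbol x+\mathcal B\boldsymbol y-b\end{pmatrix}.\tag{2.1}$$

This is a subdifferential plus an affine map with skew-symmetric linear part. It is therefore maximal monotone and has a closed graph. The saddle points of the Lagrangian of (1.4) form the set $\Omega^*(p)=\{\boldsymbol w\mid p\in\mathcal T(\boldsymbol w)\}$.

With $b_p=b+p_\lambda$ and $\beta>0$, the augmented Lagrangian of (1.4) is

$$\mathcal L_\beta(\boldsymbol x,\boldsymbol y,\lambda)=\vartheta(\boldsymbol x)+\varphi(\boldsymbol y)-p_x^T\boldsymbol x-p_y^T\boldsymbol y-\lambda^T(\mathcal A\boldsymbol x+\mathcal B\boldsymbol y-b_p)+\frac\beta2\|\mathcal A\boldsymbol x+\mathcal B\boldsymbol y-b_p\|^2.$$

### 2.2. Some matrices

Let $\mathrm{diag}(\mathcal A^T\mathcal A)$ be the block diagonal matrix with blocks $A_i^TA_i$, and define $\mathrm{diag}(\mathcal B^T\mathcal B)$ likewise. As in [13], put

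$$\mathcal D_A=(\tau_1+1)\beta\,\mathrm{diag}(\mathcal A^T\mathcal A)-\beta\mathcal A^T\mathcal A,\qquad \mathcal D_B=(\tau_2+1)\beta\,\mathrm{diag}(\mathcal B^T\mathcal B)-\beta\mathcal B^T\mathcal B.\tag{2.2}$$

We define symmetric matrices $H$ and $\hat H$ by

$$\begin{aligned}\|\boldsymbol w\|_H^2&=\|\boldsymbol x\|_{\mathcal D_A}^2+\|\boldsymbol y\|_{\mathcal D_B}^2+\beta\|\mathcal B\boldsymbol y\|^2+\tfrac1\beta\|\lambda\|^2,\\ \|\boldsymbol w\|_{\hat H}^2&=\|\boldsymbol x\|_{\mathcal D_A}^2+\|\boldsymbol y\|_{\mathcal D_B}^2+\tfrac1\beta\|\lambda-\beta\mathcal A\boldsymbol x\|^2,\end{aligned}\tag{2.3}$$

and the scale of the method by

$$\Gamma=\max\Big\{(\tau_1+1)\beta\max_{i\le m_1}\|A_i\|^2,\ (\tau_2+1)\beta\max_{j\le m_2}\|B_j\|^2,\ 1/\beta\Big\}.$$

**Lemma 2.1.** *If $\tau_i\ge m_i-1$ for $i=1,2$, then $\mathcal D_A,\mathcal D_B\succeq0$, $\ 0\preceq H\preceq\Gamma I$ and $0\preceq\hat H\preceq2\Gamma I$.*

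**Proof.** The first claim follows from $\|\mathcal A\boldsymbol x\|^2\le m_1\sum_i\|A_ix_i\|^2$ and its analogue for $\mathcal B$. For the others, use $\mathcal D_A+\beta\mathcal A^T\mathcal A\preceq\Gamma I$, $\ \mathcal D_B+\beta\mathcal B^T\mathcal B\preceq\Gamma I$ and $\|\lambda-\beta\mathcal A\boldsymbol x\|^2\le2\|\lambda\|^2+2\beta^2\|\mathcal A\boldsymbol x\|^2$. □

### 2.3. Three known facts

Let $g_\eta$ be the density of $N(0,\eta I_d)$, and let $\mathbb B_a$ be the closed ball of radius $a$ centered at the origin.

**(F1)** (Minty [16].) Every monotone subset of $\mathbb R^d\times\mathbb R^d$ is contained in a maximal monotone one, say $\mathcal N$. For $\gamma>0$, each $s\in\mathbb R^d$ has a unique representation $s=\gamma z+q$ with $(z,q)\in\mathcal N$, and the map $s\mapsto q$ is continuous.

**(F2)** Let $U$ be uniform on $\mathbb B_1$, and let $\chi^2$ be an independent chi-squared variable with $d+2$ degrees of freedom. Then $\mathbb E\chi^{-2}=1/d$ and $\chi U\sim N(0,I_d)$. Indeed, the density of $\chi U$ at $q$ is proportional to $\int_{\|q\|}^\infty se^{-s^2/2}ds=e^{-\|q\|^2/2}$.

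**(F3)** For a finite Borel measure $\nu$ on $\mathbb R^d$, let $\nu^*(q)=\sup_{h>0}\frac1h\int_0^h(g_\eta*\nu)(q)\,d\eta$. Then

$$\mathrm{vol}\{\nu^*>s\}\le2\nu(\mathbb R^d)/s\qquad\text{for all }s>0.$$

If $\nu$ has a density, this is the Hopf–Dunford–Schwartz maximal inequality [9, Section VIII.7] for the heat semigroup, as used by Stein and Strömberg [20]. For general $\nu$, apply it to $g_\eta*\nu$, let $\eta\downarrow0$ and use Fatou's lemma.

## 3. The block-wise ADMM and its smoothed complexity

The following scheme is Algorithm 1 of [13], applied to (1.4). We also admit equality in the conditions on $\tau_1$ and $\tau_2$.

> **Algorithm 1: The splitting version of the block-wise ADMM**
>
> Choose $\beta>0$, $\tau_1\ge m_1-1$ and $\tau_2\ge m_2-1$. Given $\boldsymbol w^k$, compute for $i=1,\dots,m_1$ and $j=1,\dots,m_2$
>
> $$\begin{cases}x_i^{k+1}=\arg\min_{x_i}\big\{\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_{m_1}^k,\boldsymbol y^k,\lambda^k)+\frac{\tau_1\beta}2\|A_i(x_i-x_i^k)\|^2\big\},\\ y_j^{k+1}=\arg\min_{y_j}\big\{\mathcal L_\beta(\boldsymbol x^{k+1},y_1^k,\dots,y_j,\dots,y_{m_2}^k,\lambda^k)+\frac{\tau_2\beta}2\|B_j(y_j-y_j^k)\|^2\big\},\\ \lambda^{k+1}=\lambda^k-\beta(\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^{k+1}-b_p).\end{cases}\tag{3.1}$$

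In each subproblem, the terms that do not depend on the unknown are dropped. The subproblems are strongly convex, so the iterates are well defined and continuous in $p$. We call the sequence $\{\boldsymbol w^k\}$ a *run*. Its residual is the quantity that appears in (1.3),

$$r_k=\|\boldsymbol w^k-\boldsymbol w^{k+1}\|_H,$$

and it is nonincreasing by Lemma 4.1 below.

Fix a ball $\mathcal W=\{\boldsymbol w\mid\|\boldsymbol w-\bar{\boldsymbol w}\|\le D\}$, and define the closed set

$$\mathcal G=\{p\mid\Omega^*(p)\cap\mathcal W\ne\emptyset\}.$$

We measure the performance over all runs with $\boldsymbol w^0\in\mathcal W$ by

$$\begin{gathered}N(p,\epsilon)=\sup_{\boldsymbol w^0\in\mathcal W}\#\{k\mid r_k>\epsilon\},\qquad E_t(p)=\sup_{\boldsymbol w^0\in\mathcal W}r_t,\\ \kappa(p)=\inf\{n\in\mathbb N,\ n\ge1\mid r_{k+n}\le r_k/2\ \text{ for all }k\ge0\text{ and all }\boldsymbol w^0\in\mathcal W\}.\end{gathered}\tag{3.2}$$

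Thus $\kappa(p)$ is a halving time valid along the whole of every run. The three functions are lower semicontinuous in $p$, hence measurable.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Take any instance of (1.1), any grouping, any parameters allowed in Algorithm 1 and any ball $\mathcal W$. Let $p\sim N(0,\sigma^2I_d)$ and*

$$\Lambda=1+d\,(\Gamma D/\sigma)^2 .$$

*Then*

1. $\mathbb E\big[\mathbf 1_{\mathcal G}(p)\,N(p,\epsilon)\big]\le C\Lambda\log\big(2\sqrt\Gamma D/\epsilon\big)$ *for $0<\epsilon\le\sqrt\Gamma D$;*
2. $\mathbb P\big(p\in\mathcal G,\ \kappa(p)>s\big)\le C\Lambda/s$ *for all $s>0$;*
3. $\mathbb E\big[\mathbf 1_{\mathcal G}(p)\,E_t(p)^2\big]\le C\Lambda\,\Gamma D^2/t^2$ *for all integers $t\ge1$.*

*Moreover, if $p\in\mathcal G$ and $\kappa=\kappa(p)<\infty$, every run from $\mathcal W$ converges to some $\boldsymbol w^\infty\in\Omega^*(p)$, and*

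$$\|\boldsymbol w^t-\boldsymbol w^\infty\|_H\le8\kappa\sqrt\Gamma D\cdot2^{-\lfloor t/\kappa\rfloor}\qquad\text{for all }t\ge0.\tag{3.3}$$

**Remark 3.2.** Assertion 3 is the direct counterpart of (1.3), with $1/t^2$ in place of $1/t$. The starting point may depend on $p$, and no particular structure of $\theta_i$ or $X_i$ is needed. On the other hand, the residuals refer to the perturbed problem. The theorem does not bound the work on one prescribed, unperturbed instance.

**Remark 3.3.** The event $\mathcal G$ plays the role of the factor $\|\boldsymbol w^0-\boldsymbol w^*\|_H$ in (1.3). If $\Omega^*(0)$ is nonempty and bounded, then $\mathcal T^{-1}$ has nonempty values and is bounded near the origin [18, Corollary 12.38]. In that case, for $D$ large enough, $\mathbb P(p\in\mathcal G)\to1$ as $\sigma\to0$.

**Remark 3.4.** The choice $m_1=m_2=1$, $\tau_1=\tau_2=0$ is the classical ADMM. Theorem A.1 shows that, for two blocks and fixed $\beta,\tau_1,\tau_2$, assertions 1 and 2 are sharp up to constant factors when $d$ is a large multiple of five and $D\ge3\sigma\sqrt d$.

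## 4. Convergence analysis

The proof has two main steps. The first is deterministic: while the residual is about $\epsilon$, a run makes only $O(1+\xi^2)$ visits to any ball of radius $\xi\epsilon$. A slow run therefore produces many well separated approximate solutions. The second step is a volume estimate, which shows that few perturbations $p$ can have that many.

### 4.1. A reformulation of (3.1)

Let $\tilde\lambda^k=\lambda^k-\beta(\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^k-b_p)$. By (2.2) and the optimality conditions of the subproblems, (3.1) is equivalent to

$$\begin{aligned}&p_x+\mathcal A^T\tilde\lambda^k+\mathcal D_A(\boldsymbol x^k-\boldsymbol x^{k+1})\in\partial\vartheta(\boldsymbol x^{k+1}),\\ &p_y+\mathcal B^T\lambda^{k+1}+\mathcal D_B(\boldsymbol y^k-\boldsymbol y^{k+1})\in\partial\varphi(\boldsymbol y^{k+1}),\\ &\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^{k+1}-b_p=\tfrac1\beta(\lambda^k-\lambda^{k+1}).\end{aligned}\tag{4.1}$$

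These relations say that $p+H(\boldsymbol w^k-\boldsymbol w^{k+1})\in\mathcal T(\boldsymbol x^{k+1},\boldsymbol y^{k+1},\tilde\lambda^k)$. Hence $\sqrt\Gamma\,r_k$ bounds the violation of the optimality conditions at that point, including the constraint violation.

We now shift the index of $\boldsymbol x$. This device, which turns the ADMM into a proximal point method, is known from [4, 21].

**Lemma 4.1.** *For a run, let $\boldsymbol v^k=(\boldsymbol x^{k+1},\boldsymbol y^k,\lambda^k)$. Then*

$$p+\hat H(\boldsymbol v^k-\boldsymbol v^{k+1})\in\mathcal T(\boldsymbol v^{k+1}).\tag{4.2}$$

*If a prime marks a second run for the same $p$, then*

$$\|\boldsymbol w^{k+1}-\boldsymbol w'^{\,k+1}\|_H\le\|\boldsymbol v^k-\boldsymbol v'^{\,k}\|_{\hat H}\le\|\boldsymbol w^k-\boldsymbol w'^{\,k}\|_H.\tag{4.3}$$

*In particular, $r_{k+1}\le\|\boldsymbol v^k-\boldsymbol v^{k+1}\|_{\hat H}\le r_k$.*

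**Proof.** The last line of (4.1) gives

$$\mathcal A\boldsymbol x^{k+2}+\mathcal B\boldsymbol y^{k+1}-b_p=\tfrac1\beta(\lambda^k-\lambda^{k+1})-\mathcal A(\boldsymbol x^{k+1}-\boldsymbol x^{k+2}),$$

which is the third row of (4.2). Inserting it into the first line of (4.1), taken at index $k+1$, gives the first row. The second row is the second line of (4.1).

For (4.3), let $\boldsymbol w$, $\boldsymbol w^+$ and $\boldsymbol v$ denote the differences of $\boldsymbol w^k$, $\boldsymbol w^{k+1}$ and $\boldsymbol v^k$ between the two runs. By (4.1) and the monotonicity of $\partial\vartheta$ and $\partial\varphi$,

$$\begin{aligned}a_1&:=\langle\mathcal A\boldsymbol x^+,\lambda-\beta\mathcal A\boldsymbol x^+-\beta\mathcal B\boldsymbol y\rangle+\langle\boldsymbol x^+,\mathcal D_A(\boldsymbol x-\boldsymbol x^+)\rangle\ge0,\\ a_2&:=\langle\mathcal B\boldsymbol y^+,\lambda^+\rangle+\langle\boldsymbol y^+,\mathcal D_B(\boldsymbol y-\boldsymbol y^+)\rangle\ge0.\end{aligned}$$

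Expanding (2.3) and using $\lambda-\beta\mathcal A\boldsymbol x^+=\lambda^++\beta\mathcal B\boldsymbol y^+$, we obtain

$$\begin{aligned}\|\boldsymbol w\|_H^2-\|\boldsymbol v\|_{\hat H}^2&=2a_1+\|\boldsymbol x-\boldsymbol x^+\|_{\mathcal D_A}^2+\beta\|\mathcal A\boldsymbol x^++\mathcal B\boldsymbol y\|^2\ge0,\\ \|\boldsymbol v\|_{\hat H}^2-\|\boldsymbol w^+\|_H^2&=2a_2+\|\boldsymbol y-\boldsymbol y^+\|_{\mathcal D_B}^2\ge0.\end{aligned}$$

The last claim follows by taking $\boldsymbol w'^{\,k}=\boldsymbol w^{k+1}$. □

To cover Sections 5 and 6 at the same time, we work in the prediction-correction framework of [13].

**Prediction.**
$$p+PM(\boldsymbol v^k-\tilde{\boldsymbol v}^k)\in\mathcal T(\tilde{\boldsymbol v}^k).\tag{4.4a}$$

**Correction.**
$$\boldsymbol v^{k+1}=\boldsymbol v^k-M(\boldsymbol v^k-\tilde{\boldsymbol v}^k).\tag{4.4b}$$

Here $P\ne0$ is symmetric positive semidefinite. We assume that, for some $c_0\in(0,1]$ and $\mu\ge1$,

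$$G:=PM+M^TP-M^TPM\succeq c_0M^TPM,\qquad P\preceq\mu^2M^TPM.\tag{4.5}$$

By (4.2), Algorithm 1 fits with $P=\hat H$, $M=I$ and $c_0=\mu=1$.

We call a sequence satisfying (4.4) *$R$-bounded* if

$$\|\boldsymbol v^0-\boldsymbol w^*\|_P+\|\boldsymbol w^*-\bar{\boldsymbol w}\|_P\le R\qquad\text{for some }\boldsymbol w^*\in\Omega^*(p).$$

For such a sequence we write

$$z^k=P^{1/2}(\boldsymbol v^k-\bar{\boldsymbol w}),\quad\tilde z^k=P^{1/2}(\tilde{\boldsymbol v}^k-\bar{\boldsymbol w}),\quad u^k=z^k-z^{k+1},\quad\hat r_k=\|u^k\|.$$

**Lemma 4.2.** *Every $R$-bounded sequence satisfies, for all $i,j,k\ge0$,*

$$\|z^{i+1}-z^{j+1}\|^2\le\|z^i-z^j\|^2-c_0\|u^i-u^j\|^2,\tag{4.6}$$

$$\|z^k\|\le R,\qquad c_0\sum_{k\ge0}\hat r_k^2\le R^2,\qquad\|z^k-\tilde z^k\|\le\mu\hat r_k.\tag{4.7}$$

*In particular, $\hat r_k$ is nonincreasing and tends to zero.*

**Proof.** Let $\delta=\boldsymbol v^i-\boldsymbol v^j$ and $\xi=(\boldsymbol v^i-\tilde{\boldsymbol v}^i)-(\boldsymbol v^j-\tilde{\boldsymbol v}^j)$. The monotonicity of $\mathcal T$ and (4.4a) give $(\delta-\xi)^TPM\xi\ge0$. Hence

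$$\|\delta-M\xi\|_P^2\le\|\delta\|_P^2-\xi^TG\xi\le\|\delta\|_P^2-c_0\|M\xi\|_P^2,$$

which is (4.6). The same computation with $\boldsymbol w^*$ in place of $\boldsymbol v^j$ and $\tilde{\boldsymbol v}^j$ gives

$$\|\boldsymbol v^{i+1}-\boldsymbol w^*\|_P^2\le\|\boldsymbol v^i-\boldsymbol w^*\|_P^2-c_0\hat r_i^2.$$

This proves the first two bounds in (4.7). The third is the second condition in (4.5). Finally, (4.6) with $j=i+1$ shows that $\hat r_k$ is nonincreasing. □

### 4.2. The number of iterates in a small set

For $\epsilon>0$, let

$$I_\epsilon=\{k\mid\epsilon<\hat r_k\le2\epsilon\}.$$

The argument behind (1.3) bounds the number of these iterates in a ball centered at a solution. The next theorem gives a bound of the same order for a set in any position, although the sequence may leave that set and return many times.

**Theorem 4.3.** *Consider an $R$-bounded sequence. Let $K\subseteq I_\epsilon$ and $\Delta\ge0$ satisfy $\|z^i-z^j\|\le\Delta\epsilon$ for all $i,j\in K$. Then*

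$$\#K\le(9+52\Delta^2)/c_0.$$

**Proof.** We use only (4.6) and $\hat r_k\downarrow0$. We may therefore assume that $\epsilon=1$, that $K$ is nonempty and that $\min K=0$. Let $S=\max K$, and let $T>S$ be the first index with $\hat r_T\le1/2$.

We first bound $S$. Summing (4.6) over the pairs $(k,k+S)$ gives $c_0\sum_k\|u^k-u^{k+S}\|^2\le\Delta^2$. Moreover,

$$\sum_{k=0}^{T-1}\|u^k-u^{k+S}\|\ge\sum_{k=0}^{T-1}(\hat r_k-\hat r_{k+S})=\sum_{k=0}^{S-1}(\hat r_k-\hat r_{T+k})\ge\frac S2.$$

By the Cauchy–Schwarz inequality,

$$S^2\le4T\Delta^2/c_0.\tag{4.8}$$

If $S\ge T/2$, this yields $\#K\le1+S\le1+8\Delta^2/c_0$, and we are done. Assume from now on that $S<T/2$.

Next we show that returns are far apart in time. Let $i<j$ belong to $K$, with $h:=j-i\ge4\Delta$. For $i\le k<T$, (4.6) gives

$$\Big\|\frac1h\sum_{s=k}^{k+h-1}u^s\Big\|=\frac{\|z^k-z^{k+h}\|}h\le\frac\Delta h\le\frac14\le\frac{\hat r_k}2.$$

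So one of the vectors in this average is at distance at least $\hat r_k/2$ from $u^k$. It follows that $\sum_{s=k}^{k+h-1}\|u^s-u^{s+1}\|\ge\hat r_k/2$. Applying (4.6) to consecutive indices, and then the Cauchy–Schwarz inequality, we get

$$\hat r_{k+h}^2\le\hat r_k^2-c_0\sum_{s=k}^{k+h-1}\|u^s-u^{s+1}\|^2\le\Big(1-\frac{c_0}{4h}\Big)\hat r_k^2.$$

Let $n$ be the largest integer with $i+nh<T$. Then

$$\tfrac14<\hat r_{i+nh}^2\le4\exp\big(-c_0n/(4h)\big),$$

so $n<12h/c_0$. Consequently $T/2<T-i\le(n+1)h\le13h^2/c_0$, that is,

$$h\ge h_0:=\sqrt{c_0T/26}.$$

We have shown that two elements of $K$ differ by less than $4\Delta$ or by at least $h_0$. A half-open interval of length $h_0$ thus contains at most $1+4\Delta$ elements of $K$. By (4.8), the interval $[0,S]$ is covered by at most $1+S/h_0\le1+11\Delta/c_0$ such intervals. Therefore

$$\#K\le(1+4\Delta)(1+11\Delta)/c_0\le(9+52\Delta^2)/c_0.\qquad\square$$

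### 4.3. A volume estimate

We now bound $\#I_\epsilon$ through a single measure that serves for all $\epsilon$ and all perturbations in a ball. Measuring a monotone graph through Minty's parametrization is classical; see Alberti and Ambrosio [1]. The integral of a maximum of Gaussian densities in (4.10) is a localized form of the Wills functional; see Vitale [22].

**Theorem 4.4.** *Fix $\bar p\in\mathbb R^d$ and $a,R>0$, and let $\Lambda_a=(\mu^2+d^2R^2/a^2)/c_0$. There is a Borel measure $\nu$ with $\nu(\mathbb R^d)\le e^3\,\mathrm{vol}(\mathbb B_a)$ and the following property. If $q\in\mathbb B_a$ and $p=\bar p+P^{1/2}q$, then every $R$-bounded sequence for $p$ satisfies*

$$\#I_\epsilon\le C\Lambda_a\big(1+(g_\eta*\nu)(q)\big)\qquad\text{for all }\epsilon>0\text{ and }\eta\in[\epsilon^2,2\epsilon^2].\tag{4.9}$$

**Proof.** *Step 1: the measure.* Since $\mathcal T$ is monotone, so is the set

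$$\big\{\big(P^{1/2}(\boldsymbol w-\bar{\boldsymbol w}),\,q'\big)\ \big|\ \bar p+P^{1/2}q'\in\mathcal T(\boldsymbol w)\big\}.$$

Let $\mathcal N$ be a maximal monotone extension of it, and put

$$\gamma=(dR/a+2\mu)^{-1},\qquad Y=\mathbb B_{a(1+3/d)}.$$

By (F1), each $s\in\mathbb R^d$ can be written as $s=\gamma z(s)+\Psi(s)$ with $(z(s),\Psi(s))\in\mathcal N$. Let $\nu$ be the image under $\Psi$ of Lebesgue measure on $Y$. Its mass is $(1+3/d)^d\,\mathrm{vol}(\mathbb B_a)\le e^3\,\mathrm{vol}(\mathbb B_a)$.

If $\epsilon>a/d$, then (4.7) gives $\#I_\epsilon\le R^2/(c_0\epsilon^2)\le\Lambda_a$. We may therefore assume that $\epsilon\le a/d$ and $I_\epsilon\neq\emptyset$. Below, $j$ and $k$ range over the finite set $I_\epsilon$.

*Step 2: comparison with Gaussian densities.* By (4.4), we have $(\tilde z^k,q+u^k)\in\mathcal N$. Define

$$s_k=q+\gamma\tilde z^k,\qquad f_k(s)=g_\eta(s-s_k).$$

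Fix $s$, and write $\pi=\Psi(s)-q$ and $\xi=\gamma(z(s)-\tilde z^k)$. Then $s-s_k=\pi+\xi$, and the monotonicity of $\mathcal N$ gives $\langle\pi-u^k,\xi\rangle\ge0$. Hence

$$\|s-s_k\|^2+\|u^k\|^2=\|\pi\|^2+2\langle\pi-u^k,\xi\rangle+\|\xi+u^k\|^2\ge\|\pi\|^2.$$

Since $\|u^k\|^2\le4\epsilon^2\le4\eta$, this implies $g_\eta(q-\Psi(s))\ge e^{-2}f_k(s)$ for every $k$. Integrating over $Y$, we obtain

$$(g_\eta*\nu)(q)\ge e^{-2}\int_Y\max_kf_k(s)\,ds.\tag{4.10}$$

*Step 3: each density has mass in $Y$.* By (4.7), $\|\tilde z^k\|\le R+2\mu a/d=a/(d\gamma)$. Thus $\|s_k\|\le a(1+1/d)$. Let $Z\sim N(0,I_d)$. By symmetry and Markov's inequality, the event

$$\{\langle s_k,Z\rangle\le0,\ \|Z\|^2\le2d\}$$

has probability at least $1/4$. On this event, since $\eta\le2a^2/d^2$,

$$\|s_k+\sqrt\eta Z\|^2\le a^2\big[(1+1/d)^2+4/d\big]\le a^2(1+3/d)^2.$$

Therefore

$$\int_Yf_k\ge\tfrac14.\tag{4.11}$$

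*Step 4: the densities overlap little.* Fix $k$ and $\varrho\ge0$. By (4.7), the points $z^j$ with $\|\tilde z^j-\tilde z^k\|\le\varrho\epsilon$ form a set of diameter at most $(2\varrho+4\mu)\epsilon$. Theorem 4.3 gives

$$\#\{j\mid\|\tilde z^j-\tilde z^k\|\le\varrho\epsilon\}\le C(\mu^2+\varrho^2)/c_0.$$

We have $\int_{\mathbb R^d}\sqrt{f_jf_k}=\exp(-\|s_j-s_k\|^2/(8\eta))$ and $\eta\le2\epsilon^2$. Hence

$$\begin{aligned}\sum_j\int_{\mathbb R^d}\sqrt{f_jf_k}&\le\sum_j\exp\Big(-\frac{\gamma^2\|\tilde z^j-\tilde z^k\|^2}{16\epsilon^2}\Big)\\&=\int_0^\infty\#\Big\{j\ \Big|\ \|\tilde z^j-\tilde z^k\|\le\frac{4\epsilon\sqrt h}\gamma\Big\}\,e^{-h}\,dh\\&\le\frac{C(\mu^2+16\gamma^{-2})}{c_0}\le C\Lambda_a.\end{aligned}\tag{4.12}$$

*Step 5: conclusion.* Let $F=\sum_j\sqrt{f_j}$. A maximum is at least any weighted mean, so $\max_kf_k\ge\sum_kf_k^{3/2}/F$. By the Cauchy–Schwarz inequality, (4.11) and (4.12),

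$$\int_Y\frac{f_k^{3/2}}F\ge\frac{\big(\int_Yf_k\big)^2}{\int_Y\sqrt{f_k}\,F}\ge\frac1{C\Lambda_a}.$$

Summing over $k$ and using (4.10) proves (4.9). □

### 4.4. Convergence rates in the smoothed sense

Suppose that a sequence satisfying (4.4) is assigned to every $p$ and every $\boldsymbol w^0\in\mathcal W$, and that its terms are continuous in $p$. Define $\hat N$, $\hat E_t$ and $\hat\kappa$ as in (3.2), with $\hat r_k$ in place of $r_k$.

**Theorem 4.5.** *Assume (4.5), and assume that these sequences are $R$-bounded whenever $p\in\mathcal G$. Let $p\sim N(0,\sigma^2I_d)$ and $\hat\Lambda=(\mu^2+d\|P\|R^2/\sigma^2)/c_0$. Then, for $0<\epsilon\le R$, $s>0$ and integers $t\ge1$,*

$$\mathbb E[\mathbf 1_{\mathcal G}\hat N(p,\epsilon)]\le C\hat\Lambda\log\frac{2R}\epsilon,\qquad\mathbb P(p\in\mathcal G,\ \hat\kappa>s)\le\frac{C\hat\Lambda}s,\qquad\mathbb E[\mathbf 1_{\mathcal G}\hat E_t^2]\le\frac{C\hat\Lambda R^2}{c_0t^2}.$$

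**Proof.** Write $p=\bar p+P^{1/2}q$ with independent vectors

$$\bar p\sim N\big(0,\sigma^2(I-P/\|P\|)\big),\qquad q\sim N\big(0,\sigma^2I/\|P\|\big).$$

By (F2), we may generate $q$ by first drawing the radius $a=\sigma\chi/\|P\|^{1/2}$ and then drawing $q$ uniformly from $\mathbb B_a$. Moreover, $\mathbb E\Lambda_a=\hat\Lambda$. It thus suffices to prove the first two bounds conditionally on $(\bar p,a)$, with $\Lambda_a$ in place of $\hat\Lambda$. Fix $(\bar p,a)$, and let $\nu$ be given by Theorem 4.4.

For the first bound, note that

$$\frac1{\mathrm{vol}(\mathbb B_a)}\int_{\mathbb B_a}(g_\eta*\nu)(q)\,dq\le e^3\qquad\text{for every }\eta>0.$$

Since $\hat r_k\le2R$, the set $\{k\mid\hat r_k>\epsilon\}$ is covered by the sets $I_{2^j\epsilon}$ with $0\le j<\lceil\log_2(2R/\epsilon)\rceil$. Apply (4.9) to each of them, with $\eta=4^j\epsilon^2$. Its right-hand side does not depend on the starting point, so summing over $j$ and averaging over $q$ gives the first bound.

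For the second bound, average (4.9) over $\eta\in[\epsilon^2,2\epsilon^2]$. This gives $\#I_\epsilon\le C\Lambda_a(1+2\nu^*(q))$ for all $\epsilon>0$. If $\hat r_{k+n}>\hat r_k/2$, then the $n+1$ indices $k,\dots,k+n$ all belong to $I_{\hat r_k/2}$. Hence, for $p\in\mathcal G$,

$$\hat\kappa(p)\le C_1\Lambda_a\big(1+2\nu^*(q)\big)$$

with an absolute constant $C_1\ge1$. If $s\le2C_1\Lambda_a$, the desired bound is trivial. Otherwise, $\hat\kappa>s$ forces $\nu^*(q)>s/(4C_1\Lambda_a)$. By (F3), this event has conditional probability at most $8e^3C_1\Lambda_a/s$.

For the third bound, Lemma 4.2 gives $\hat r_k^2\le R^2/(c_0(k+1))$. With $k=\lfloor t/2\rfloor$ we obtain

$$\hat r_t^2\le4^{-\lfloor(t-k)/\hat\kappa\rfloor}\,\hat r_k^2\le\frac{8R^2}{c_0t}\,2^{-t/\hat\kappa}.$$

Finally, the second bound yields

$$\mathbb E\big[\mathbf 1_{\mathcal G}2^{-t/\hat\kappa}\big]=\int_0^\infty\mathbb P\Big(p\in\mathcal G,\ \hat\kappa>\frac{t\log2}h\Big)e^{-h}\,dh\le\frac{C\hat\Lambda}t.\qquad\square$$

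**Proof of Theorem 3.1.** Take $P=\hat H$, $M=I$ and $c_0=\mu=1$. Let $p\in\mathcal G$, $\boldsymbol w^*\in\Omega^*(p)\cap\mathcal W$ and $\boldsymbol w^0\in\mathcal W$. The constant sequence $\boldsymbol w^*$ is a run. By (4.3) and Lemma 2.1,

$$\|\boldsymbol v^0-\boldsymbol w^*\|_{\hat H}\le\|\boldsymbol w^0-\boldsymbol w^*\|_H\le2\sqrt\Gamma D,\qquad\|\boldsymbol w^*-\bar{\boldsymbol w}\|_{\hat H}\le\sqrt{2\Gamma}D,\qquad r_0\le4\sqrt\Gamma D.$$

So Theorem 4.5 applies with $R=4\sqrt\Gamma D$ and $\hat\Lambda\le32\Lambda$. From $r_{k+1}\le\hat r_k\le r_k$ we get

$$N\le\hat N+1,\qquad\kappa\le\hat\kappa+1\le2\hat\kappa,\qquad E_t\le\hat E_{t-1}.$$

Assertions 1–3 follow. For $t=1$ in assertion 3, use $r_1\le r_0$.

If $\kappa<\infty$, then

$$\sum_{k\ge t}r_k\le2\kappa r_t\le8\kappa\sqrt\Gamma D\cdot2^{-\lfloor t/\kappa\rfloor}.$$

Since $\mathcal D_B+\beta\mathcal B^T\mathcal B\succ0$, the sequences $\boldsymbol y^k$, $\lambda^k$ and $\mathcal D_A\boldsymbol x^k$ converge. The last line of (4.1) shows that $\mathcal A\boldsymbol x^k$ converges too. As $\mathcal D_A+\beta\mathcal A^T\mathcal A\succ0$, so does $\boldsymbol x^k$. The limit belongs to $\Omega^*(p)$ by (4.2), because $\mathcal T$ has a closed graph. The last display now gives (3.3). □

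## 5. The block-wise generalized ADMM

### 5.1. Algorithm

Let $\tau_i\ge m_i-1$ and $\alpha\in(0,2)$. One iteration of Algorithm 2 of [13], applied to (1.4), is as follows.

1. Compute $\tilde{\boldsymbol x}^k$ from the $x_i$-subproblems in (3.1).
2. Set $\tilde\lambda^k=\lambda^k-\beta(\mathcal A\tilde{\boldsymbol x}^k+\mathcal B\boldsymbol y^k-b_p)$.
3. Compute $\tilde{\boldsymbol y}^k$ from the $y_j$-subproblems in (3.1), with $(\tilde{\boldsymbol x}^k,\tilde\lambda^k)$ in place of $(\boldsymbol x^{k+1},\lambda^k)$.
4. Set $\boldsymbol w^{k+1}=\boldsymbol w^k-\alpha(\boldsymbol w^k-\tilde{\boldsymbol w}^k)$.

### 5.2. Convergence analysis

For a real number $s$, let

$$Q(s)=\begin{pmatrix}\mathcal D_A&0&0\\0&\mathcal D_B+\beta\mathcal B^T\mathcal B&-s\mathcal B^T\\0&-\mathcal B&\frac1\beta I\end{pmatrix}.$$

**Theorem 5.1.** *For this scheme, let $P=Q(1)/\alpha$ and $r_k=\|\boldsymbol w^k-\boldsymbol w^{k+1}\|_P$. Then assertions 1–3 of Theorem 3.1 hold with a constant depending only on $\alpha$.*

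**Proof.** As in [13, Theorem 5.1], the optimality conditions of the subproblems read $p+Q(1)(\boldsymbol w^k-\tilde{\boldsymbol w}^k)\in\mathcal T(\tilde{\boldsymbol w}^k)$. Thus (4.4) holds with $\boldsymbol v^k=\boldsymbol w^k$ and $M=\alpha I$. We have

$$\boldsymbol w^TQ(1)\boldsymbol w=\|\boldsymbol x\|_{\mathcal D_A}^2+\|\boldsymbol y\|_{\mathcal D_B}^2+\tfrac1\beta\|\lambda-\beta\mathcal B\boldsymbol y\|^2,$$

so $0\preceq Q(1)\preceq2\Gamma I$. Also $M^TPM=\alpha Q(1)$ and $G=(2-\alpha)Q(1)$. Hence (4.5) holds with $c_0=\min\{1,(2-\alpha)/\alpha\}$ and $\mu=\max\{1,1/\alpha\}$. Apply Theorem 4.5 with $R=3\sqrt{2\Gamma/\alpha}\,D$. □

## 6. The block-wise strictly contractive Peaceman–Rachford splitting method

### 6.1. Algorithm

Let $\tau_i\ge m_i-1$ and $\alpha\in(0,1)$. One iteration of Algorithm 3 of [13], applied to (1.4), is as follows.

1. Compute $\boldsymbol x^{k+1}$ as in (3.1).
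2. Set $\lambda^{k+1/2}=\lambda^k-\alpha\beta(\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^k-b_p)$.
3. Compute $\boldsymbol y^{k+1}$ as in (3.1), with $\lambda^{k+1/2}$ in place of $\lambda^k$.
4. Set $\lambda^{k+1}=\lambda^{k+1/2}-\alpha\beta(\mathcal A\boldsymbol x^{k+1}+\mathcal B\boldsymbol y^{k+1}-b_p)$.

### 6.2. Convergence analysis

Let

$$M=\begin{pmatrix}I&0&0\\0&I&0\\0&-\alpha\beta\mathcal B&2\alpha I\end{pmatrix},\qquad P=Q(\alpha)M^{-1}.$$

**Theorem 6.1.** *For this scheme, let $r_k=\|\boldsymbol w^k-\boldsymbol w^{k+1}\|_P$. Then assertions 1–3 of Theorem 3.1 hold with a constant depending only on $\alpha$.*

**Proof.** Put $\boldsymbol v^k=\boldsymbol w^k$ and $\tilde{\boldsymbol v}^k=(\boldsymbol x^{k+1},\boldsymbol y^{k+1},\tilde\lambda^k)$, with $\tilde\lambda^k$ as in Section 4.1. The optimality conditions and the multiplier updates give (4.4); compare [13, Theorem 6.1 and (6.10)].

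Direct multiplication shows that $P$ is symmetric. Each of the quadratic forms of $P$, $M^TPM$ and $G$ equals $\|\boldsymbol x\|_{\mathcal D_A}^2+\|\boldsymbol y\|_{\mathcal D_B}^2$ plus a form in the pair $(\sqrt\beta\,\mathcal B\boldsymbol y,\ \lambda/\sqrt\beta)$. The coefficient matrices of the latter forms are, respectively,

$$\begin{pmatrix}1-\frac\alpha2&-\frac12\\-\frac12&\frac1{2\alpha}\end{pmatrix},\qquad\begin{pmatrix}1+\alpha&-2\alpha\\-2\alpha&2\alpha\end{pmatrix},\qquad(1-\alpha)\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

All three are positive definite. Hence (4.5) holds and $0\preceq P\preceq C_\alpha\Gamma I$, where $c_0$, $\mu$ and $C_\alpha\ge1$ depend only on $\alpha$. Apply Theorem 4.5 with $R=3\sqrt{C_\alpha\Gamma}\,D$. □

## 7. Conclusions

We have analyzed the three block-wise schemes of He and Yuan under Gaussian perturbations of the linear cost and the right-hand side. For every convex instance, and on the event that the perturbed problem has a saddle point in a given ball, the expected iteration count is logarithmic in the accuracy. The proof combines a dimension-free bound on the visits of a run to a small set with a volume estimate on a monotone graph.

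The argument uses the contraction between different iterates in (4.6), and it does not cover indefinite proximal terms. The lower bound below concerns Algorithm 1 with two blocks and fixed parameters. It does not determine the best dependence on $m_1$ and $m_2$, which enter our bounds through $\Gamma$ and $d$.

## Appendix A. An example attaining the bounds

**Theorem A.1.** *There is an absolute constant $c>0$ with the following property. Let $m_1=m_2=1$, $\beta>0$, $\tau_1,\tau_2\ge0$ and $\delta\in(0,1]$. Let $d=5n$, where $n$ is sufficiently large in terms of $\delta$, and let $\bar{\boldsymbol w}=0$ and $D\ge3\sigma\sqrt d$. Then there is an instance of (1.1) with $\|\mathcal A\|=1$ and $\|\mathcal B\|^2\le2$ for which, with probability at least $c\delta$,*

$$p\in\mathcal G,\qquad\kappa(p)\ge\frac{dD^2}{180\,\delta\sigma^2},\qquad\liminf_{\epsilon\downarrow0}\frac{N(p,\epsilon)}{\log(1/\epsilon)}\ge\frac{dD^2}{180\,\delta\sigma^2}.$$

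Here $\Gamma$ is bounded in terms of $\beta,\tau_1,\tau_2$ alone. The bound on $\kappa$ therefore matches assertion 2 of Theorem 3.1. By Fatou's lemma, the bound on $N$ matches assertion 1.

**Proof.** *Step 1: the instance.* Put

$$\rho=\frac D{6\sqrt n}\ge\sigma,\qquad\omega=\frac{\sqrt\delta\,\sigma}{n\rho}\le\frac1n,\qquad\text{so that}\qquad\omega^{-2}=\frac{dD^2}{180\,\delta\sigma^2}.$$

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and let $\boldsymbol x=(x',x'')\in\mathbb R^n\times\mathbb R^n$ and $\boldsymbol y\in\mathbb R^n$. We take $\vartheta(\boldsymbol x)=\rho\|x''\|_1$, let $\varphi$ be the indicator function of $[-\rho,\rho]^n$, and set

$$\mathcal A=I_{2n},\qquad\mathcal B=\begin{pmatrix}I_n\\\omega\mathbf 1\mathbf 1^T\end{pmatrix},\qquad b=0.$$

Then $\|\mathcal B\|^2=1+n^2\omega^2\le2$.

Split $p_x=(p^1,p^2)$, $p_y=p^3$ and $p_\lambda=(p^4,p^5)$ into blocks of length $n$. Define the independent vectors

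$$f=p^1-p^3+\omega(\mathbf 1^Tp^2)\mathbf 1,\qquad g=p^5.$$

Write $\mathrm{Sign}=\partial|\cdot|$, and suppose that $\boldsymbol y,\zeta\in\mathbb R^n$ satisfy

$$y_k\in\rho\,\mathrm{Sign}(\omega\mathbf 1^T\zeta-f_k),\qquad\zeta_k\in\rho\,\mathrm{Sign}(g_k-\omega\mathbf 1^T\boldsymbol y),\qquad k=1,\dots,n.\tag{A.1}$$

By (2.1), we then obtain a saddle point $\boldsymbol w^*$ by setting

$$x'=p^4-\boldsymbol y,\qquad x''=g-\omega(\mathbf 1^T\boldsymbol y)\mathbf 1,\qquad\lambda=(-p^1,\ \zeta-p^2).$$

It satisfies $\|\boldsymbol w^*\|\le\|p\|+2\rho\sqrt n$.

*Step 2: an event with two free coordinates.* Almost surely the entries of $f$ are distinct, and so are those of $g$. Let $f_{(i)}$ be the $i$-th smallest entry of $f$, and let $g_{(j)}$ be the $j$-th largest entry of $g$. Define

$$J_i=\big(\rho\omega(2i-n-2),\ \rho\omega(2i-n)\big),\qquad\mathcal E_{ij}=\{g_{(j)}\in J_i,\ f_{(i)}\in J_j\}.$$

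These events are disjoint. Indeed, suppose that $\mathcal E_{ij}$ and $\mathcal E_{i'j'}$ both occur. If $i<i'$, then $g_{(j)}<g_{(j')}$, hence $j>j'$, hence $f_{(i)}>f_{(i')}$, which is impossible. So $i=i'$ by symmetry, and then $j=j'$.

Let $\Phi$ be the standard normal distribution function. The $i$-th smallest of $n$ independent standard normal variables has density

$$n\binom{n-1}{i-1}\Phi^{i-1}(1-\Phi)^{n-i}\Phi'.$$

Let $n$ be large and $|i-n/2|\le\sqrt n$. Stirling's formula gives $\binom{n-1}{i-1}2^{1-n}\ge c/\sqrt n$. On $[-5/\sqrt n,5/\sqrt n]$ we have $|2\Phi-1|\le4/\sqrt n$, and so

$$(2\Phi)^{i-1}(2-2\Phi)^{n-i}\ge(1-16/n)^n(1-4/\sqrt n)^{2\sqrt n+1}\ge c.$$

The density is therefore at least $c\sqrt n$ on that interval.

For these $i$, the interval $J_i$ has length $2\sqrt\delta\sigma/n$ and lies in $[-4\sigma/\sqrt n,4\sigma/\sqrt n]$. The common shift $\omega\mathbf 1^Tp^2$ is independent of $p^1-p^3$, and its modulus is at most $\sigma/\sqrt n$ with probability at least $1/2$. Hence $\mathbb P(\mathcal E_{ij})\ge c\delta/n$ whenever $i$ and $j$ are both within $\sqrt n$ of $n/2$.

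There are at least $n$ such pairs, and $\mathbb P(\|p\|>3\sigma\sqrt n)\to0$ as $n\to\infty$. So, for large $n$, with probability at least $c\delta$ some $\mathcal E_{ij}$ occurs and $\|p\|\le3\sigma\sqrt n$. Fix such a $p$.

Let $i_0$ and $j_0$ be the positions of $f_{(i)}$ and $g_{(j)}$. Set

$$y_k=\rho\,\mathrm{sign}(f_{(i)}-f_k)\quad(k\ne i_0),\qquad\zeta_k=\rho\,\mathrm{sign}(g_k-g_{(j)})\quad(k\ne j_0).$$

By the definition of $\mathcal E_{ij}$, we can choose $y_{i_0},\zeta_{j_0}\in(-\rho,\rho)$ so that $\omega\mathbf 1^T\boldsymbol y=g_{(j)}$ and $\omega\mathbf 1^T\zeta=f_{(i)}$. Then (A.1) holds and $\|\boldsymbol w^*\|\le5\rho\sqrt n<D$. In particular, $p\in\mathcal G$.

*Step 3: a slow run.* Let $\mathbf n\in\mathbb R^{2n}$ be the coordinate vector of $x''_{j_0}$, and let $\mathbf e\in\mathbb R^n$ be that of $y_{i_0}$. By construction, the two subdifferential inclusions at $\boldsymbol w^*$ remain valid under the following small changes:

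- $\boldsymbol x$ may move orthogonally to $\mathbf n$, while its subgradient moves along $\mathbf n$;
- $\boldsymbol y$ may move along $\mathbf e$, while its subgradient moves orthogonally to $\mathbf e$.

Write $\mathbf b:=\mathcal B\mathbf e/\|\mathcal B\mathbf e\|=\cos\phi\,\mathbf a+\sin\phi\,\mathbf n$, with a unit vector $\mathbf a\perp\mathbf n$ and $\phi\in(0,\pi/2)$. Then $\tan^2\phi=\omega^2/(1+(n-1)\omega^2)\le\omega^2$. Consider

$$\boldsymbol w^k=\boldsymbol w^*+\big(X_k\mathbf a,\ Y_k\mathbf e/\|\mathcal B\mathbf e\|,\ \beta Z_k\big),\qquad X_k,Y_k\in\mathbb R,\quad Z_k\in\mathrm{span}\{\mathbf a,\mathbf n\}.$$

If the deviations from $\boldsymbol w^*$ are uniformly small, this sequence satisfies (4.1), and hence is a run from $\mathcal W$, provided that

$$\begin{aligned}&\mathbf a^T(Z_k-X_{k+1}\mathbf a-Y_k\mathbf b)+\tau_1(X_k-X_{k+1})=0,\\&\mathbf b^TZ_{k+1}+\tau_2(Y_k-Y_{k+1})=0,\\&Z_k-Z_{k+1}=X_{k+1}\mathbf a+Y_{k+1}\mathbf b.\end{aligned}\tag{A.2}$$

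We look for a complex solution $(1+\mathrm i\sqrt v)^{-k}(X,Y,Z)$ with $v>0$. The last equation gives $Z=(X\mathbf a+Y\mathbf b)/(\mathrm i\sqrt v)$, and the first two become

$$(1-\tau_1v)X+(1+v)\cos\phi\,Y=0,\qquad\cos\phi\,X+(1-\tau_2v)Y=0.$$

The determinant is $(1-\tau_1v)(1-\tau_2v)-(1+v)\cos^2\phi$. It is positive at $v=0$ and nonpositive at $v=\min\{\tan^2\phi,1/\tau_1,1/\tau_2\}$, where $1/0=\infty$. So it has a root $v\in(0,\omega^2]$. For this root there is a real solution with $Y\ne0$, and $Z$ is nonzero and purely imaginary.

A small multiple of the real part of this solution of (A.2) defines a run. The matrix $H$ is block diagonal, and its $\boldsymbol y$- and $\lambda$-blocks are positive definite. Since $Y$ is real and $Z$ is imaginary, there is a constant $c_p>0$ with

$$r_k\ge c_p(1+v)^{-k/2}\ge c_p\,e^{-k\omega^2/2}\qquad\text{for all }k\ge0.$$

It follows that $\kappa(p)\ge2\log2/\omega^2$ and $\liminf_{\epsilon\downarrow0}N(p,\epsilon)/\log(1/\epsilon)\ge2/\omega^2$. Both bounds exceed $\omega^{-2}$, which completes the proof. □
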